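# A $T^{1/3}$ memory threshold for economic control with a transient average constraint and random disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic model predictive control enforces an average constraint over a moving window of length $T$ by storing the last $T-1$ outputs. We determine how much of this record is needed under i.i.d. disturbances. We consider one active constraint and a nonlinear system that satisfies a smooth, nondegenerate dissipativity condition and has a backup feedback. Controllers may be randomized and time-varying. Their memory must certify the constraint, which is automatic for feasible controllers of memoryless plants. As $T\to\infty$, the smallest loss relative to an asymptotic average constraint is attained if and only if the number of stored bits grows faster than $T^{1/3}$. For every memory size between $2\log_2T$ and $o(T^{1/3})$ bits, the optimal loss is asymptotically $3^{1/3}$ times larger. We also bound the economic value of a bit by an explicit constant, which is sharp for small multiples of $T^{1/3}$ bits.

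## 1. Introduction

**Motivation:** Economic model predictive control (EMPC) optimizes an operating cost directly (Angeli et al., 2012). Limits on heat, feed or radiated power often concern the average of an output over every window of $T$ steps. Such transient average constraints make the past part of the state. Rosenfelder et al. (2020) therefore append the last $T-1$ outputs to the system and analyze EMPC for this extended state. For long windows, the added state is far larger than the plant.

The record loses its importance once an undisturbed system rests at its optimal steady-state. Under disturbances, the output keeps fluctuating and the controller has to maintain a margin. A single counter, such as a token bucket, can guarantee the constraint. We ask whether a detailed record performs better than a counter, and how detailed it has to be.

**Related work:** Transient average constraints were introduced to EMPC by Müller et al. (2014), and Rosenfelder et al. (2020) removed the terminal conditions. Both works consider undisturbed systems and a fixed window. Maggi et al. (2024) propose budget recursions and a virtual queue heuristic for window constraints under random demand. Hosseini et al. (2026) study learning under exact window constraints. The memory needed to *estimate* window sums of a given data stream is known (Datar et al., 2002; Ben Basat et al., 2016). These bounds do not apply to a controller, which shapes the stream it has to remember.

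Several ingredients below are classical. Finite buffers cause a loss of inverse-square order (Berry and Gallager, 2002), and a tangent feedback confines Brownian motion optimally (see Lifshits and Setterqvist, 2015). Shepp (1971) related moving windows to non-intersecting paths, whose decay rates are fermionic ground state energies (see Gautié et al., 2019). Our limit arguments follow the weak convergence method of Boué and Dupuis (1998).

**Contribution:** We treat one constraint under Assumptions 1–3. Let $\ell_\infty$ and $\ell_T$ be the optimal average costs under the asymptotic and the transient constraint. Let $\ell_{T,b}$ be the optimal cost among controllers whose $b$ bits of memory certify the constraint (Definition 1). For $b\ge2\log_2T$ and $T\to\infty$, we prove

$$\frac{\ell_{T,b}-\ell_\infty}{\ell_T-\ell_\infty}\to\begin{cases}3^{1/3}&\text{if and only if } b/T^{1/3}\to0,\\ 1&\text{if and only if } b/T^{1/3}\to\infty.\end{cases}$$

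The denominator is asymptotic to an explicit multiple of $T^{-2/3}$. Thus a counter cannot be improved at leading order until the memory reaches order $T^{1/3}$, while a vanishing fraction of the extended state suffices for optimality.

At leading order, each bit saves at most $(\sigma^2/\kappa)\ln2$ per window relative to the best counter. Here $\sigma^2$ is the long-run output variance and $\kappa$ is the curvature of the dual function. This constant cannot be improved. We count stored bits only, and place no limit on computation.

**Outline:** Section 2 states the problem. Section 3 compares the system with Brownian motion. Section 4 derives performance limits. Section 5 constructs controllers and concludes the threshold. Section 6 gives examples, and Section 7 closes the paper.

**Notation:** $\mathcal C_L$ is the space of continuous paths on $[0,L]$ that start at $0$, with the maximum norm. $W,W^1,W^2,\dots$ are independent standard Brownian motions. For a functional $F$ of one or several paths, $\mathcal E(F):=-\ln\mathbb E\,e^{-F(W^1,W^2,\dots)}$. Conditional expectation given the history up to time $k$ is $\mathbb E_k$. Constants $C,c>0$ may change between occurrences. Standard Gaussian inequalities are used as in Lifshits (2012).

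## 2. Preliminaries and problem setup

**Problem setup:** Consider

$$x_{k+1}=f(z_k,w_k),\qquad z_k=(x_k,u_k)\in\mathbb Z,\tag{1}$$

with given $z_0$ and i.i.d. random vectors $w_k$. A policy chooses $u_k$, $k\ge1$, from the history up to $x_k$, possibly at random. The disturbance $w_k$ is independent of the history up to $z_k$. For a scalar output $h$, we require

$$\sum_{j=k+1}^{k+T}h(z_j)\le0\quad\text{almost surely, for all }k\ge0.\tag{2}$$

The average cost of a policy is $\limsup_{K}\frac1K\mathbb E\sum_{k=1}^K\ell(z_k)$. Its infimum subject to (2) is $\ell_T$.

**Assumption 1.** The set $\mathbb Z$ is compact, and $\ell,h$ are continuous. The map $f$ is measurable, is continuous in $z$, and takes values in the projection of $\mathbb Z$ onto the state space.

**Definitions:** The extended state of Rosenfelder et al. (2020) guarantees (2) without reference to the plant model. We ask the same of a smaller memory.

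**Definition 1.** A *$b$-bit controller* has a memory $m_k$ with at most $2^b$ values and a fixed $m_0$. It draws $(u_k,m_k)$ from a distribution that depends only on $(k,x_k,m_{k-1})$. Let $\bar h_k(m,m')$ be the essential supremum of $h(z_k)$ on $\{m_{k-1}=m,\ m_k=m'\}$, or $-\infty$ if this event is null. The controller is *certifying* if

$$\sum_{j=k+1}^{k+T}\bar h_j(m_{j-1},m_j)\le0\tag{3}$$

for all $k\ge0$ and all sequences of memory values. The infimal average cost of such controllers is $\ell_{T,b}$.

**Remark 1.** Condition (3) implies (2). If the plant is memoryless, i.e., $f$ depends only on $w$, the two are equivalent for $b$-bit controllers. Indeed, $(z_j,m_j)$ is then independent of the past given $m_{j-1}$. Hence any chain of possible transitions occurs with positive probability, with all outputs arbitrarily close to $\bar h_j$. For general plants, (3) prevents the controller from hiding its record in the trailing digits of an undisturbed state.

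A distribution $P$ on $\mathbb Z$ is *stationary* if $f(z,w)$ and $x$ have the same law when $z\sim P$ is independent of $w$. We assume dissipativity for all multipliers near the optimal one.

**Assumption 2.** There are $\bar\lambda,\theta_0>0$ and, for $|\theta|<\theta_0$, numbers $g(\theta)$, bounded functions $V_\theta$ and admissible feedbacks $\mu_\theta$, all jointly measurable, such that

$$\ell(z)+(\bar\lambda+\theta)h(z)-g(\theta)\ge V_\theta(x)-Q_\theta(z),\qquad Q_\theta(z):=\mathbb E\,V_\theta(f(z,w)),\tag{4}$$

on $\mathbb Z$, with equality for $u=\mu_\theta(x)$. Moreover:

1. $g$ is $C^2$, $g'(0)=0$, and $\kappa:=-g''(0)>0$.
2. $\partial_\theta Q_\theta(z)$ exists and is Lipschitz in $\theta$, uniformly in $z$. Its value $q(z)$ at $\theta=0$ is continuous in $z$.
3. Exactly one stationary distribution $P_s$ minimizes $\int(\ell+\bar\lambda h)\,dP$, and $\sigma^2:=\int(h^2+2hq)\,dP_s>0$.

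The feedback $\mu_\theta$ is a one-step EMPC law with stage cost $\ell+(\bar\lambda+\theta)h$, terminal cost $V_\theta$ and no terminal constraint. Set $\ell_\infty:=g(0)$ and

$$\Delta_T:=\Big(\frac{\bar\lambda\sigma^2}{\sqrt\kappa\,T}\Big)^{2/3},\quad \gamma_0:=\min_{s>0}\Big(s+\frac{\pi^2}{2s^2}\Big)=\tfrac32\pi^{2/3},\quad \gamma_\infty:=\min_{s>0}\Big(s+\frac{\pi^2}{6s^2}\Big)=3^{-1/3}\gamma_0 .$$

Throughout, $T\to\infty$ and $b=b_T$ run along a sequence for which the following limits exist in $[0,\infty]$:

$$R:=\lim\frac{b\ln2}{(\kappa\bar\lambda/\sigma)^{2/3}\,T^{1/3}},\qquad \gamma:=\lim\frac{\ell_{T,b}-\ell_\infty}{\Delta_T}.$$

Multiplying $h$ by $1/\sigma$ and $\ell$ by $\kappa/\sigma^2$ changes neither limit. In all proofs we therefore take $\sigma=\kappa=1$ and put $\epsilon:=(\bar\lambda/T)^{1/3}$. Then $\Delta_T=\epsilon^2$ and $R=\lim b\ln2/(T\epsilon^2)$.

Define the rotated cost, a corrected output and its drift by

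$$\tilde\ell:=\ell+\bar\lambda h-\ell_\infty+Q_0-V_0\ge0,\qquad y_k:=h(z_k)+q(z_k)-q(z_{k-1}),\qquad d_k:=\mathbb E_{k-1}y_k .$$

The remainder $r_\theta:=Q_\theta-Q_0-\theta q$ and its $\theta$-derivative satisfy $|r_\theta|\le C\theta^2$ and $|r'_\theta|\le C|\theta|$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. For every policy and every $|\theta|<\theta_0$ known at time $k-1$,*

$$\mathbb E\sum_{k=1}^K(\ell(z_k)-\ell_\infty)=\mathbb E\sum_{k=1}^K\big(\tilde\ell(z_k)-\bar\lambda h(z_k)\big)+O(1),\tag{5}$$

$$\mathbb E_{k-1}\big[\tilde\ell(z_k)+\theta y_k+r_\theta(z_k)\big]-r_\theta(z_{k-1})\ge g(\theta)-g(0),\tag{6}$$

$$d_k^2\le C\,\mathbb E_{k-1}\tilde\ell(z_k).\tag{7}$$

*If $u_k=\mu_\theta(x_k)$, then (6) is an equality and*

$$d_k=g'(\theta)-\mathbb E_{k-1}r'_\theta(z_k)+r'_\theta(z_{k-1}).\tag{8}$$

*Proof.* The identity $\mathbb E_{k-1}V_\theta(x_k)=Q_\theta(z_{k-1})$ gives (5) and turns (4) into (6). From (6), $\mathbb E_{k-1}\tilde\ell(z_k)+\theta d_k\ge-C\theta^2$. Since $d_k$ is bounded, we may enlarge $C$ and take $\theta=-d_k/(2C)$, which gives (7). Under $\mu_\theta$, the difference of the two sides of (6), as a function of the parameter, is minimal at $\theta$. Differentiation gives (8). ∎

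By (5) and (8), $\ell_\infty$ is the optimal cost subject to $\limsup_K\frac1K\mathbb E\sum_{k\le K}h(z_k)\le0$, and $\mu_0$ attains it.

## 3. Comparison with Brownian motion

In this section, we bound the cost of shaping the cumulative output. Fix $L>0$. A *block* consists of $N$ consecutive steps, where $N\epsilon^2\to L$. We identify $N$ increments with a piecewise linear path in $\mathcal C_L$ on the grid of mesh $L/N$.

Let $X$, $M$ and $A$ have the increments $\epsilon h(z_k)$, $\epsilon(y_k-d_k)$ and $\epsilon d_k$, so that $X=M+A+O(\epsilon)$. Let $\tilde J$ be the sum of $\tilde\ell$ over the block. By (7) and Doob's inequality,

$$\mathbb E\int\dot A^2\le C\,\mathbb E\tilde J,\qquad \mathbb E\|X\|^2\le CL(1+\mathbb E\tilde J)+o(1),\tag{9}$$

with $C$ independent of $L$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Along any sequence of initial conditions and policies with $\epsilon\to0$ and $\mathbb E\tilde J$ bounded, $M$ converges in law to $W$.*

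*Proof.* Fix $t\in(0,L]$, and let $P_\epsilon$ be the empirical distribution of the $z_k$ up to scaled time $t$. For continuous $\varphi$, the integral of $\varphi(x)-\mathbb E\varphi(f(z,w))$ against $P_\epsilon$ is an average of bounded martingale differences plus a vanishing boundary term. Hence every limit in law of $P_\epsilon$ is almost surely stationary.

Stationary distributions satisfy $\int(\ell+\bar\lambda h)\,dP\ge\ell_\infty$ by (4), whereas $\mathbb E\int(\ell+\bar\lambda h)\,dP_\epsilon\to\ell_\infty$ by (5). Thus $P_\epsilon\to P_s$ in probability. Next,

$$\mathbb E_{k-1}(y_k-d_k)^2=\mathbb E_{k-1}(h+q)^2(z_k)-(q(z_{k-1})+d_k)^2 .$$

In the average over $k$, we may drop $d_k$ by (7), and the conditional expectation on the right by the martingale law of large numbers. The average therefore tends to $\int((h+q)^2-q^2)\,dP_s=1$.

So the increments of $M$ are $O(\epsilon)$, and their conditional variances up to time $t$ sum to $t$ in the limit, in probability. The martingale functional central limit theorem gives the claim. ∎

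We use the following result of Boué and Dupuis (1998); see also Lehec (2013, Prop. 1 and Thm. 9). Let $W$ be a Brownian motion for some filtration, $\alpha$ a square integrable progressively measurable drift, and $F$ bounded and Lipschitz. Then

$$\mathbb E\Big[\tfrac12\int_0^L\alpha^2+F\Big(W+\int_0^\cdot\alpha\Big)\Big]\ge\mathcal E(F),\tag{10}$$

and the infimum over drifts adapted to $W$ equals $\mathcal E(F)$. By truncation, (10) extends to unbounded Lipschitz $F$.

Call a drift *simple* if it is constant on the intervals of a finite partition and each value is a bounded continuous function of the preceding path. Simple drifts are dense in $L^2$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and fix $L,\Lambda$. Consider $B$ consecutive blocks with paths $X^i$ and rotated costs $\tilde J_i$. If $F$ is $\Lambda$-Lipschitz in each argument, then*

$$\mathbb E\Big[\sum_{i=1}^B\tilde J_i+F(X^1,\dots,X^B)\Big]\ge\mathcal E(F)-B\,o(1).$$

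*The term $o(1)$ is uniform in $B$, $F$, the initial condition and the policy.*

*Proof. Part I: One block.* Suppose that the inequality fails by a fixed amount along a sequence, with functionals $F_\epsilon$ normalized by $F_\epsilon(0)=0$. Then $\mathcal E(F_\epsilon)$ is bounded, and (9) shows that $\mathbb E\tilde J$ is bounded.

By (9) and Lemma 2, a subsequence of $(M,A)$ converges in law to a pair $(W,\bar A)$ with $\mathbb E\int\dot{\bar A}^2<\infty$. By uniform integrability, $W$ is a martingale, hence a Brownian motion, for the filtration generated by this pair.

Let $\alpha$ be a simple drift depending on $(M,A)$. Apply (6) with $\theta=-\epsilon\alpha$, evaluated at the start of each step. The remainders telescope on each interval of the partition, so

$$\mathbb E\tilde J\ge\mathbb E\Big[\int\alpha\,dA-\tfrac12\int\alpha^2\Big]-o(1).$$

Taking the limit and then the supremum over $\alpha$ gives $\liminf\mathbb E\tilde J\ge\frac12\mathbb E\int\dot{\bar A}^2$.

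Since second moments are bounded, $X\to W+\bar A$ in the 1-Wasserstein distance. Hence $\mathbb EF_\epsilon(X)-\mathbb EF_\epsilon(W+\bar A)\to0$, and (10) yields a contradiction.

*Part II: Several blocks.* The functional $F_i(\xi^1,\dots,\xi^i):=\mathcal E(F(\xi^1,\dots,\xi^i,\cdot))$ is $\Lambda$-Lipschitz in $\xi^i$. Part I, applied conditionally on the past, gives $\mathbb E[\tilde J_i+F_i]\ge\mathbb EF_{i-1}-o(1)$. Sum over $i$. ∎

## 4. Performance limits

In this section, we cut the cumulative output into periods of length $T$. The resulting paths cannot cross, and a finite memory separates them by curves from a finite list. For continuous functions on $[0,L]$, define

$$D(\xi,\xi'):=\int_0^L(\xi-\xi')-L\min(\xi-\xi').$$

This is the area between $\xi$ and the highest translate of $\xi'$ below it. It is nonnegative, ignores additive constants, is $2L$-Lipschitz in each argument, and satisfies the triangle inequality.

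**Lemma 4.** *As $L\to\infty$, uniformly in continuous $\phi,\phi'$ and for fixed $n\ge3$,*

$$\mathbb E\,e^{-D(\phi,W)-D(W,\phi')}\le e^{-\gamma_0L+o(L)},\tag{11}$$

$$\mathbb E\,e^{-\sum_{j=1}^{n-1}D(W^j,W^{j+1})}\le e^{-(n-2)\gamma_\infty L+o(L)}.\tag{12}$$

*Proof. Part I: Showing (11).* Consider first a fixed corridor with continuous boundaries, width $v(t)\ge0$ and area $a>0$. Let $p$ be the probability that $W$ stays in it. Put $l=\sqrt L$ and

$$\Pi(v):=\mathbb P\big(|W(t)|\le v(t)/2\text{ for all }t\le l\big).$$

Apply the Markov property at the times $t_0,t_0+l,\dots$, and center each piece of the corridor by Anderson's inequality. Averaging over $t_0\in[0,l)$ gives

$$\ln p\le\frac1l\int_0^{L-l}\ln\Pi(v(t+\cdot))\,dt\le\frac{L-l}{l}\ln\Pi(s),\qquad s:=\frac a{L-l}.$$

The second step is Jensen's inequality, since $\Pi$ is increasing, upper semicontinuous and log-concave. For a constant width, $\Pi(s)\le\frac4\pi e^{-\pi^2l/(2s^2)}$. Therefore $e^{-a}p\le e^{-\gamma_0L+C\sqrt L}$.

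The quantity $D(\phi,W)+D(W,\phi')$ is the area of the narrowest corridor that contains $W$ and is bounded by translates of $\phi$ and $\phi'$. Both offsets are 1-Lipschitz in $W$. On $\{\|W\|\le3L\}$, rounding them outward to multiples of $1/L$ produces at most $CL^4$ corridors and adds at most $2$ to the area. The complementary event has probability at most $2e^{-9L/2}$, and $9/2>\gamma_0$. Summing proves (11).

*Part II: Showing (12).* Start $n$ Brownian particles at $v_1>\dots>v_n$, kill them at a collision, and weight them by $\exp(-\int(v_1-v_n))$. Let $e^{-LH}$ be the corresponding self-adjoint semigroup on the gaps, which lie in $(0,\infty)^{n-1}$. Integrating each initial gap from its smallest collision-free value shows that the left side of (12) equals $L^{n-1}\int e^{-LH}1$.

The function $e^{-H}1$ decays exponentially in the sum of the gaps and so belongs to $L^2$. It thus suffices to show $H\ge(n-2)\gamma_\infty$.

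In the quadratic form of $H$, drop the derivatives in $v_1$ and $v_n$, and fix $v=v_1-v_n$. The other $n-2$ particles are ordered in an interval of length $v$. The Dirichlet eigenfunctions of this simplex are determinants of sines, and the lowest eigenvalue is $\frac{\pi^2}{2v^2}\sum_{i=1}^{n-2}i^2$. Hence

$$H\ge\min_{v>0}\Big(v+\frac{\pi^2(n-2)^3}{6v^2}\Big)=(n-2)\gamma_\infty.\qquad∎$$

**Lines and fences:** Period $j\ge0$ consists of the steps $jT+1,\dots,(j+1)T$. Split all periods in the same way into $B$ blocks whose lengths satisfy $N\ge L\epsilon^{-2}$ and differ by at most one. Then $BL\le T\epsilon^2$ and $BL\sim T\epsilon^2$.

The *line* $Y^j$ on $[0,BL]$ interpolates the values $\epsilon\sum_{i=1}^kh(z_i)$ for $jT\le k\le(j+1)T$. Constraint (2) says that $Y^{j}\le Y^{j-1}$.

Let $\tilde J^j$ be the rotated cost of period $j$. A feasible policy with average cost $\ell_\infty+(\gamma+o(1))\epsilon^2$ satisfies

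$$\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\mathbb E\Big[\tilde J^j+\int(Y^{j-1}-Y^j)\Big]\le(\gamma+o(1))BL.\tag{13}$$

Indeed, the integrals telescope to $-\epsilon BL\sum_{k\le nT}h(z_k)$ plus a term bounded in $n$. This sum of outputs is nonpositive and $\epsilon BL\le\bar\lambda$, so (5) applies.

Now consider a certifying controller and a memory value $m$ that can occur at time $jT$. At the $i$-th grid point, let $\phi_j^m$ be $\epsilon$ times the largest sum of $\bar h$ over $i$ transitions starting from $m$ at that time. Interpolate linearly. The *fence* $\Phi^j:=Y^j(0)+\phi_j^{m_{jT}}$ is known at time $jT$, has at most $2^b$ shapes, and satisfies

$$Y^j\le\Phi^j\le Y^{j-1}.\tag{14}$$

The first inequality holds by definition. For the second, apply (3) to the last $T-i$ realized transitions followed by a maximizing continuation of length $i$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $\gamma\ge\gamma_0-R$. In the original units,*

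$$\ell_{T,b}-\ell_\infty\ \ge\ (\gamma_0-o(1))\,\Delta_T-\frac{\sigma^2\ln2}{\kappa}\,\frac bT .$$

*Proof.* We may assume $R,\gamma<\infty$. Take nearly optimal certifying controllers. By (14),

$$\int(\Phi^j-\Phi^{j+1})\ge F:=\min_m\sum_{\text{blocks}}\big[D(\Phi^j,Y^j)+D(Y^j,\phi_{j+1}^m)\big].$$

Given the history up to time $jT$, $F$ depends only on the block paths of period $j$ and is $4L$-Lipschitz in each. Bounding a maximum by a sum and using (11) gives

$$\mathcal E(F)\ge B(\gamma_0L-o(L))-b\ln2.$$

By Lemma 3, $\mathbb E[\tilde J^j+\int(\Phi^j-\Phi^{j+1})]$ obeys the same lower bound up to $B\,o(1)$. By (14), the areas between fences and those between lines have the same long-run average. Compare with (13), divide by $BL$, and let $T\to\infty$ and then $L\to\infty$. ∎

The next theorem shows that no fixed multiple of $T^{1/3}$ bits reaches $\gamma_\infty$. A fence cannot follow the previous line exactly, and the next line is denied the space between them.

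**Theorem 2.** *Let Assumptions 1 and 2 hold. Then $\liminf(\ell_T-\ell_\infty)/\Delta_T\ge\gamma_\infty$. If $R<\infty$, then $\gamma\ge\gamma_\infty+c(R)$, where $c(R)>0$ depends only on $R$.*

*Proof. Part I: Unlimited memory.* Define $\Psi_0:=0$ and $\Psi_l(\xi):=\mathcal E(D(\xi,\cdot)+\Psi_{l-1})$. These functionals ignore additive constants, are $2L$-Lipschitz, and satisfy

$$\Psi_l(\xi)\le D(\xi,\xi')+\Psi_l(\xi').\tag{15}$$

By (12) and $D\ge0$, we have $\Psi_n\ge(n-2)\gamma_\infty L-o(L)$ uniformly. On each block, Lemma 3 gives

$$\mathbb E\Big[\tilde J+\int(Y^{j-1}-Y^j)+\Psi_{l-1}(Y^j)\Big]\ge\mathbb E\Psi_l(Y^{j-1})-o(1).\tag{16}$$

Use $l=n,\dots,1$ in each run of $n$ periods and sum. By (13), the normalized loss is at least $(1-2/n)\gamma_\infty$ after $T\to\infty$ and $L\to\infty$. Let $n\to\infty$.

*Part II: A finite memory leaves unused space.* We may assume $\gamma\le4$. Let $L$ be even, and divide the blocks into cells of length $\tau$, where $1/\tau$ is an integer. For $\delta\le1$ and $K>1$, call a cell with midpoint $t$

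- *free* in period $j$ if $\Phi^j(t)\le Y^{j-1}(t)-\delta$ and $Y^{j-1}$ oscillates by at most $\delta/2$ on it;
- *good* if it is free and $Y^{j-1}-Y^j\le K$ at both endpoints.

We choose $\delta,\tau,K$, depending only on $R$, so that the expected long-run fraction of good cells is at least $1/8$ for large $T$.

Fix a midpoint $t_0\in(0,1)$. The $BL/2$ intervals $[t,t+1]$ with $t=t_0,t_0+2,\dots$ are disjoint, and each lies in one block. Call such an interval *tight* if $Y^{j-1}-\Phi^j<\delta$ at both ends. In that case, the increments of $Y^{j-1}$ and $\Phi^j$ over it differ by less than $\delta$.

Take a Lipschitz function $1_{[-\delta,\delta]}\le\chi\le1_{[-2\delta,2\delta]}$ and set

$$F:=-\ln(1/\delta)\,\max_m\sum_t\chi\big((Y^{j-1}-\phi_j^m)(t+1)-(Y^{j-1}-\phi^m_j)(t)\big).$$

A standard normal variable lies in a given interval of length $4\delta$ with probability at most $2\delta$. Thus $e^{-\mathcal E(F)}\le2^b3^{BL/2}$. By Lemma 3 and (13), the fraction of tight intervals is at most

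$$\frac{8+2R+\ln3+o(1)}{\ln(1/\delta)}.$$

Choose $\delta$ so that this is below $1/2$. As $t_0$ varies, the ends of the intervals exhaust the midpoints. Hence $Y^{j-1}-\Phi^j\ge\delta$ at a fraction of at least $1/4$ of all midpoints.

By (9) applied to cells, and by (13), one of the two lines oscillates by more than $\delta/2$ on a fraction of at most $C\tau/\delta^2+o(1)$ of the cells. By (13), their mean distance exceeds $K-1$ on a fraction of at most $5/(K-1)$. For small $\tau$ and large $K$, these two fractions add up to less than $1/8$. This proves the claim.

*Part III: Each good cell has a price.* Fix a block of period $j$ and condition on its past. Then $\xi:=Y^{j-1}$, $\Phi:=\Phi^j$ and the free cells are known. For a path $v$, let $\hat v:=v+\min(\Phi-v)$ be its highest translate below $\Phi$.

Let $\Gamma(v)$ be the sum over the free cells of a weight that depends on the larger of the two endpoint values of $\xi-v$. The weight is $1$ up to $K$, is $0$ from $K+1$ on, and is linear in between. Let $\Gamma^+(v)$ count the free cells in which both values are at most $K+2$. For a constant $c_*>0$ chosen below, set

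$$F(v):=\int(\xi-\hat v)+\Psi_{l-1}(v)-c_*\Gamma(\hat v).$$

Let $\mathbb M$ be Wiener measure with a Lebesgue distributed starting point, restricted to $\{v\le\xi\}$ and weighted by $L\exp(-\int(\xi-v)-\Psi_{l-1}(v))$. Integrating over the starting point shows that its mass is $e^{-\Psi_l(\xi)}$. Integrating only over the translates between $\hat W-1$ and $\hat W$ gives

$$\mathbb E\,e^{-F(W)}\le2\int1_{\{v\le\Phi\}}\,e^{c_*\Gamma^+(v)}\,\mathbb M(dv).\tag{17}$$

Condition $\mathbb M$ on the values at all cell endpoints. The result consists of independent Brownian bridges conditioned to stay below $\xi$, multiplied by a weight that is increasing in $v$ by (15).

Such conditioned bridges are positively associated, and they increase stochastically with their endpoints and their ceiling. Both facts follow on finite grids from total positivity of the Gaussian kernel (Karlin and Rinott, 1980), and then by refinement. In particular, removing the weight can only increase the probability of the decreasing event $\{v\le\Phi\}$.

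Consider a bridge of duration $\tau$ with both ends at $-K-3$, conditioned to stay below $-\delta/2$. Let $p\in(0,1)$ be the probability that it exceeds $-\delta$ at its midpoint. By monotonicity, the bridge in each cell counted by $\Gamma^+$ crosses $\Phi$ with probability at least $p$. The conditional probability of $\{v\le\Phi\}$ is therefore at most $(1-p)^{\Gamma^+}$. With $c_*:=-\ln(1-p)$, (17) yields

$$\mathcal E(F)\ge\Psi_l(\xi)-\ln2 .$$

Since $\hat Y^j\ge Y^j$, Lemma 3 now proves (16) with the additional term $c_*\mathbb E\#\{\text{good cells}\}-\ln2$ on the right. Summing as in Part I gives $\gamma\ge\gamma_\infty+c_*/(8\tau)$. ∎

## 5. Performance guarantees

In this section, we construct certifying controllers. To meet (2) with certainty, we need a feedback that reduces the output under every disturbance.

**Assumption 3.** There are a measurable admissible feedback $\mu_{\rm b}$ and $c_{\rm b},C_{\rm b}>0$ such that any $K$ consecutive steps under $\mu_{\rm b}$ satisfy $\sum h(z_k)\le C_{\rm b}-c_{\rm b}K$, for all initial states and disturbances.

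The controller may also book a fictitious output $a_k\ge0$, which we call *waste*.

**Lemma 5.** *Let Assumptions 1–3 hold. For all sufficiently large $\bar Z$, all $z_0$ and all numbers $|\nu_k|\le\bar\nu\le c_{\rm b}/2$, there is a policy with waste that keeps $Z_k:=\sum_{i=1}^k(y_i+a_i-\nu_i)$ in $(-\bar Z,\bar Z)$ and satisfies, for all $K$,*

$$\mathbb E\sum_{k=1}^K\big(\tilde\ell(z_k)+\bar\lambda a_k\big)\le C\big(1+K(\bar Z^{-2}+\bar\nu^2)\big).$$

*The constant $C$ depends only on the system.*

*Proof.* Choose $c_1$ so that $|y_k-\nu_k|\le c_1$, and so that $j$ steps under $\mu_{\rm b}$ give $\sum(y_k-\nu_k)\le c_1-c_{\rm b}j/2$. Put $\omega=\pi/(2\bar Z)$ and $U(Z)=-G\ln\cos(\omega Z)$, with $G\ge5$ fixed below. At distance $v$ from the boundary,

$$U=-G\ln\sin(\omega v),\qquad|U'|\le G/v,\qquad U''=\frac{G\omega^2}{\sin^2(\omega v)}=G\omega^2+\frac{U'^2}{G}.$$

Take $v_0\ge4c_1$ so large that $|\theta|\le2G/v_0$ implies $|\theta|<\theta_0$, $|r_\theta|\le1$ and $g(\theta)-g(0)\le-\theta^2/4$. Let $\bar Z\ge5v_0$.

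If $|Z_{k-1}|\le\bar Z-v_0$ and no recovery is in progress, make a *regular step*: apply $\mu_\theta$ with $\theta=U'(Z_{k-1})$ and no waste. On leaving this region, start a *recovery*:

- Near the upper boundary, apply $\mu_{\rm b}$ until $Z\le\bar Z-4v_0$.
- Near the lower boundary, apply $\mu_{\rm b}$ once, with the waste that gives $Z=-\bar Z+4v_0$.

Recoveries have bounded duration and cost. The distance to the boundary never falls below $v_0/2$.

The function $\mathcal V_k:=U(Z_k)+r_{U'(Z_k)}(z_k)$ starts at $0$ and is at least $-1$. A recovery moves the distance from below $v_0$ to at least $4v_0$, so it lowers $\mathcal V$ by at least $G\ln2-2\ge1$.

Along a regular step, $U''$ grows by at most a factor of four. Taylor's formula and equality in (6) give

$$\mathbb E_{k-1}[\tilde\ell(z_k)+\mathcal V_k]-\mathcal V_{k-1}\le-\theta^2/4+|\theta|\bar\nu+c_2(G\omega^2+\theta^2/G),$$

with $c_2$ independent of $G$. For $G\ge8c_2$, this is at most $c_2G\omega^2+2\bar\nu^2$.

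Sum up to time $K$, completing a recovery in progress. This bounds the expected cost of the regular steps plus the expected number of recoveries, and the claim follows. ∎

The next lemma is a converse to Lemma 3 that allows hard constraints on the path.

**Lemma 6.** *Let Assumptions 1–3 hold. Let $F:\mathcal C_L\to\mathbb R\cup\{\infty\}$ take finitely many values, with $F\not\equiv\infty$ and all sets $\{F\le v\}$ open. For all small $\epsilon$, all $z_0$ and all $|\beta|\le1$, there is a policy with waste on one block with the following property. The path $\hat X$ with increments $\epsilon(y_k+a_k)+\beta/N$ always satisfies $F(\hat X)<\infty$, and*

$$\mathbb E\Big[\frac L{L+1}\sum_k\big(\tilde\ell(z_k)+\bar\lambda a_k\big)+F(\hat X)\Big]\le\mathcal E(F)+3 .$$

*Proof. Part I: A fallback.* For the finite values $v\in[v_{\min},v_{\max}]$ of $F$, choose compact sets $\mathcal K_v\subset\{F=v\}$ whose union $\mathcal K$ carries at least half of $\mathbb Ee^{-F(W)}$. Choose $\rho>0$ so that $F\le v$ on the $5\rho$-neighborhood of $\mathcal K_v$. Cover $\mathcal K$ by finitely many $\rho$-balls that meet $\mathcal K$ and have piecewise linear centers.

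Suppose that, after some step, the path so far is for the first time no longer within $2\rho$ of any center. Pick a center that was within $2\rho$ one step earlier. Track its remaining increments using Lemma 5, with $\bar Z=\rho/\epsilon$ and $\bar\nu=O(\epsilon)$.

For small $\epsilon$, the completed path lies within $5\rho$ of $\mathcal K$, so $F\le v_{\max}$. The expected cost of this fallback is at most a constant $C_F$, whatever policy preceded it.

Define the bounded Lipschitz functional

$$\bar F(\xi):=\min_v\Big[v+(v_{\max}-v_{\min}+C_F)\min\{1,\operatorname{dist}(\xi,\mathcal K_v)/\rho\}\Big].$$

On $\mathcal K$ we have $\bar F\le F$, so $\mathcal E(\bar F)\le\mathcal E(F)+\ln2$. On paths that do not trigger the fallback, $F\le\bar F$. On paths that do, $\bar F=v_{\max}+C_F$. Since $\tilde\ell\ge0$, it suffices to prove the bound for $\bar F$ and a policy without fallback.

*Part II: The nominal policy.* Choose a simple drift $\alpha$ that attains (10) for $\bar F$ to within $1$. Apply $\mu_\theta$ with $\theta=-\epsilon(\alpha-\beta/L)$ and no waste, where $\alpha$ is evaluated on $M$.

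Sum (8) over the intervals on which $\theta$ is constant. The terms in $r'_\theta$ form a martingale with increments $O(\epsilon)$, plus boundary terms. Together with equality in (6), this gives

$$\hat X=M+\int_0^\cdot\alpha+o(1)\ \text{ in }L^2,\qquad \mathbb E\tilde J=\mathbb E\sum_k\big(g(\theta)-g(0)-\theta g'(\theta)\big)+o(1)=\tfrac12\mathbb E\int(\alpha-\beta/L)^2+o(1).$$

By Young's inequality, $\frac L{L+1}\int(\alpha-\beta/L)^2\le\int\alpha^2+1$. Lemma 2 applies along any sequence of $z_0$ and $\beta$. The upper limit of the expression to be bounded is therefore at most $\mathcal E(F)+\ln2+\frac32$, uniformly in both. ∎

We now let the controller store one fence per block. Fix $s>0$, $\eta\in(0,\frac12)$ and a finite set $\Omega\ni0$ of continuous functions on $[0,L]$. Define the open sets

$$\mathcal G(\phi,\phi'):=\{\xi\in\mathcal C_L:\ \phi'-s/2<\xi<\phi+s/2,\ |\xi(L)|<\eta\}.$$

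Starting from $p_0:=1_{\{0\}}$, put

$$p_l(\phi):=\mathbb E\max_{\phi'\in\Omega}1_{\mathcal G(\phi,\phi')}(W)\,p_{l-1}(\phi').$$

Thus $p_n(0)$ is the largest probability that $W^j\in\mathcal G(\phi_{j-1},\phi_j)$ for $j=1,\dots,n$, where $\phi_0=\phi_n=0$ and $\phi_j$ is chosen after observing $W^1,\dots,W^j$.

**Proposition 1.** *Let Assumptions 1–3 hold, with $b\ge2\log_2T$ and $p_n(0)>0$. If $\Omega=\{0\}$ or $\ln\#\Omega<RL$, then*

$$\gamma\le s+4\eta+\Big(1+\frac1L\Big)\frac{3n-\ln p_n(0)}{nL}.$$

*Proof. Part I: A policy.* Set $\nu=(s+4\eta)/(\epsilon T)$ and $Z_k=\sum_{i=1}^k(y_i+a_i+\nu+1/T)$. Keep a table with one element of $\Omega$ for each of the $B$ block positions, initially $0$. Label the periods cyclically by $l=n,\dots,1$.

In a block that starts at time $k_0$ and has table entry $\phi$, apply Lemma 6 with

$$F(\xi)=\min\{-\ln p_{l-1}(\phi'):\xi\in\mathcal G(\phi,\phi')\},\qquad\beta=\epsilon Z_{k_0}+\epsilon N(\nu+1/T).$$

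At the first step of the next block, overwrite the entry by a minimizing $\phi'$. We have

$$\epsilon Z_{k_0+i}=\hat X(iL/N)+(1-i/N)\,\epsilon Z_{k_0}.\tag{18}$$

By induction, $|\epsilon Z|<\eta$ at all block boundaries. Hence $|\beta|\le1$ for large $T$, and $Z=O(1/\epsilon)$ throughout.

Since $\mathcal E(F)=-\ln p_l(\phi)$, the bounds of Lemma 6 telescope over $n$ periods, after which the entry is again $0$. The expected sum of $\tilde\ell+\bar\lambda a$ over these $n$ blocks is at most $(1+1/L)(3n-\ln p_n(0))$.

By (5) and the boundedness of $Z$, the average loss is the average of $\tilde\ell+\bar\lambda a$ plus $\bar\lambda(\nu+1/T)=(s+4\eta+o(1))\epsilon^2$. This is the asserted bound.

*Part II: A certifying memory.* Define the counter

$$c_k:=\frac1T\Big\lfloor T\sum_{i=1}^k\big(h(z_i)+a_i+\nu+1/T\big)\Big\rfloor .$$

It satisfies $h(z_k)\le c_k-c_{k-1}-\nu$ and $c_k=Z_k+O(1)$. By (18), at scaled time $t$ in a block with entry $\phi$,

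$$\epsilon c_k\le\phi(t)+s/2+2\eta.$$

Let $m_k$ consist of the counter, the table, and the list of all $\phi'\in\Omega$ for which $\epsilon c\ge\phi'-s/2-2\eta$ has held at every step of the current block. By (18), the new table entry belongs to the final list. The memory has

$$B\log_2\#\Omega+\tfrac43\log_2T+O(1)\le b$$

bits for large $T$.

Within a block the list only shrinks. Along any chain of possible transitions, the entry in use at time $k+T$ therefore belongs to the list at time $k\ge1$. Hence $c_{k+T}-c_k\le\nu T$. This also holds for $k=0$, because $\epsilon c_T\le2\eta$. Since $\bar h_k\le c_k-c_{k-1}-\nu$, condition (3) follows.

*Part III: Discarding all other memory.* As in Derman and Strauch (1966), draw $(u_k,m_k)$ from its conditional law given $(x_k,m_{k-1})$ under the policy above. By induction, the law of $(m_{k-1},z_k,m_k)$ is unchanged for every $k$. So are the expected cost and the functions $\bar h_k$. The result is a certifying $b$-bit controller. ∎

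**Theorem 3.** *Let Assumptions 1–3 hold and $b\ge2\log_2T$. Then $\gamma\le\gamma_0$. Moreover, with a universal constant $C$,*

$$\gamma\le\gamma_0-R+\frac{CR}{\ln(1/R)}\qquad(0<R\le\tfrac12),\tag{19}$$

$$\gamma\le\gamma_\infty+CR^{-1/2}\qquad(0<R\le\infty).\tag{20}$$

*Proof. Part I: A counter.* Take $\Omega=\{0\}$, $n=1$ and $s=\pi^{2/3}$. Then $p_1(0)\ge c_\eta e^{-\pi^2L/(2s^2)}$. Let $L\to\infty$ and then $\eta\to0$ in Proposition 1.

*Part II: Showing (19).* Keep $s$, let $L$ be an integer, and fix $\rho\in(0,\frac12)$. For $I\subset\{1,\dots,L-1\}$, let $\phi_I$ vanish except for a triangular dip of depth $s/4$ on the middle third of each interval $[i-1,i]$, $i\in I$. Let $\Omega$ consist of $0$ and all $\phi_I$ with $\#I=\lfloor\rho L\rfloor$.

For $\phi,\phi_I\in\Omega$, consider the event that $W\in\mathcal G(\phi,\phi_I)$ and that $W$ goes below $-s/2$ in every interval indexed by $I$. For fixed $\phi$, these events are disjoint.

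Put $\psi(x)=\cos(\pi x/s)$. On a unit interval without dips, the killed transition operator maps $\psi$ to $e^{-\pi^2/(2s^2)}\psi$. On each of the at most $2\rho L$ intervals with a dip, it maps $\psi$ to at least $c\psi$, with a universal $c\in(0,1)$. Indeed, the heat kernel of the strip at time $1/3$ dominates a multiple of $\psi(x)\psi(x')$, and the remaining requirement has positive probability. The same argument handles the last interval, with a constant depending on $\eta$.

Each event therefore has probability at least $c_\eta c^{2\rho L}e^{-\pi^2L/(2s^2)}$, and

$$p_n(0)\ge\binom{L-1}{\lfloor\rho L\rfloor}^{n-1}\Big(c_\eta\,c^{2\rho L}e^{-\pi^2L/(2s^2)}\Big)^n .$$

Let $\mathsf H$ be the binary entropy in natural units, and suppose $\mathsf H(\rho)<R$. Letting $L\to\infty$, $n\to\infty$ and $\eta\to0$ gives $\gamma\le\gamma_0-\mathsf H(\rho)+C\rho$. Since $\mathsf H(\rho)\ge\max\{\rho,\rho\ln(1/\rho)\}$, we have $\rho\le R/\ln(1/R)$. Let $\mathsf H(\rho)\uparrow R$.

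*Part III: Showing (20).* Let $n$ be large and $\delta=1/n$. We first build a net of paths as in Kuelbs and Li (1993). We have $\mathbb P(\|W\|<\delta/4)\ge e^{-Cn^2L}$. By Borell's inequality, $W$ lies within $\delta/4$ of a Cameron–Martin ball of radius $Cn\sqrt L$, except with probability $e^{-n^2L}$.

Take a maximal $\delta/2$-separated subset of this ball. Its open $\delta/4$-balls are disjoint, and each has probability at least $e^{-Cn^2L}$ by the Cameron–Martin formula. The net thus has at most $e^{Cn^2L}$ elements, and $W$ is at distance less than $\delta$ from it except with probability $e^{-n^2L}$.

Set $s_0=(\pi^2/3)^{1/3}$ and $s=s_0+2\delta$. Let $\Omega$ consist of $0$ and the net shifted by $s/2-\delta$. For $1\le j<n$, choose as $\phi_j$ the shifted net point nearest to $W^j$. All conditions $W^j\in\mathcal G(\phi_{j-1},\phi_j)$ hold if

- every $W^j$ is at distance less than $\delta$ from the net, and
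- the particles $W^j-js_0$ stay ordered in $(-(n+\frac12)s_0,-s_0/2)$, with $|W^j(L)|<\eta$.

For large $L$, the second event has probability at least $c_{n,\eta}e^{-E_nL}$, where the lowest Dirichlet eigenvalue is

$$E_n=\frac{\pi^2}{2n^2s_0^2}\sum_{i=1}^ni^2=\frac{n\pi^2}{6s_0^2}+O(1).$$

Since $E_n<n^2$, failure of the first condition is negligible in comparison. Proposition 1 gives $\gamma\le\gamma_\infty+C/n$ whenever $R>Cn^2$. This proves (20) for large $R$. Part I covers the other values after enlarging $C$. ∎

By (19), the value of a bit in Theorem 1 is sharp as $R\to0$. Combining the bounds gives the main result.

**Theorem 4.** *Let Assumptions 1–3 hold. Then, as $T\to\infty$,*

$$\ell_T-\ell_\infty\sim\frac12\Big(\frac{3\pi\bar\lambda\sigma^2}{\sqrt\kappa\,T}\Big)^{2/3}.$$

*For any sequence $b_T\ge2\log_2T$, the ratio $(\ell_{T,b_T}-\ell_\infty)/(\ell_T-\ell_\infty)$ tends to $3^{1/3}$ if and only if $b_T/T^{1/3}\to0$. It tends to $1$ if and only if $b_T/T^{1/3}\to\infty$.*

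*Proof.* The displayed expression is $\gamma_\infty\Delta_T$. The first claim follows from Theorem 2, from (20) with $R=\infty$, and from $\ell_T\le\ell_{T,b}$.

For the other claims, pass to subsequences along which $R$ and $\gamma$ exist. Theorems 1–3 give $\gamma=\gamma_0$ for $R=0$ and $\gamma=\gamma_\infty$ for $R=\infty$. Theorem 2 gives $\gamma>\gamma_\infty$ for $R<\infty$. Finally, (19) gives $\gamma<\gamma_0$ for small $R>0$, and hence for all $R>0$, since $\ell_{T,b}$ is nonincreasing in $b$. ∎

## 6. Examples

In this section, we verify the assumptions for two systems.

**Random prices:** Let $x_{k+1}=w_k$ be uniform on $[0,1]$, with $\mathbb Z=[0,1]^2$, $\ell=-xu$ and $h=u-\frac12$. Put $\lambda=\frac12+\theta$. Then (4) holds with

$$V_\theta(x)=\min\{0,\lambda-x\}+\tfrac12(1-\lambda)^2,\qquad Q_\theta=0,\qquad\mu_\theta(x)=1_{\{x>\lambda\}},\qquad g(\theta)=-\tfrac38-\tfrac12\theta^2.$$

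The minimizing input is unique for almost every $x$, so $P_s$ is unique. We obtain $\bar\lambda=\sigma=\frac12$ and $\kappa=1$, and $\mu_{\rm b}=0$ satisfies Assumption 3.

By Remark 1, the results cover every feasible finite-memory controller. To three decimals, the optimal loss is $0.804\,T^{-2/3}$ for any memory between $2\log_2T$ and $o(T^{1/3})$ bits. It is $0.558\,T^{-2/3}$ when $b/T^{1/3}\to\infty$.

**Mean temperature:** Let $x_{k+1}=x_k/2+u_k+w_k$ with $w_k$ uniform on $[-1,1]$. Take $\mathbb Z=[-6,6]\times[-2,2]$, $\ell=(u-1)^2$ and $h=x$. Then (4) holds with

$$\bar\lambda=1,\qquad V_\theta(x)=2(1+\theta)x,\qquad\mu_\theta=-\theta,\qquad g(\theta)=1-\theta^2.$$

Here $\tilde\ell=u^2$, and the system with $u=0$ has a unique stationary distribution. We find $\kappa=2$ and $\sigma^2=4/3$, and $\mu_{\rm b}=-2$ is a backup feedback. At leading order, a bit of certifying memory saves at most $\frac23\ln2$ per window.

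## 7. Conclusion

We determined how much of the extended state is needed for one transient average constraint under i.i.d. disturbances. Under Assumptions 1–3, a counter is asymptotically optimal among certifying controllers with $o(T^{1/3})$ bits. Its loss is $3^{1/3}$ times the unrestricted optimum, and this factor disappears exactly when the memory grows faster than $T^{1/3}$.

The controllers in the upper bounds are randomized and time-varying, and their construction is not computationally efficient. Efficient designs, the exact loss for $0<R<\infty$, and the case of several constraints remain open.

## References

Angeli, D., Amrit, R., and Rawlings, J.B. (2012). On average performance and stability of economic model predictive control. *IEEE Trans. Automat. Control*, 57(7).

Ben Basat, R., Einziger, G., Friedman, R., and Kassner, Y. (2016). Efficient summing over sliding windows. In *Proc. SWAT*.

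Berry, R.A. and Gallager, R.G. (2002). Communication over fading channels with delay constraints. *IEEE Trans. Inform. Theory*, 48(5).

Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.*, 26(4).

Datar, M., Gionis, A., Indyk, P., and Motwani, R. (2002). Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 31(6).

Derman, C. and Strauch, R.E. (1966). A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 37(1).

Gautié, T., Le Doussal, P., Majumdar, S.N., and Schehr, G. (2019). Non-crossing Brownian paths and Dyson Brownian motion under a moving boundary. arXiv:1905.08378.

Hosseini, S.M.H., Abbasi-Yadkori, Y., and Vakili, S. (2026). Linear bandits under exact sliding-window constraints. arXiv:2610.08745.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 10(4).

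Kuelbs, J. and Li, W.V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, 116(1).

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49(3). arXiv:1006.3028.

Lifshits, M. (2012). *Lectures on Gaussian Processes*. Springer.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.*, 125(2).

Maggi, L., Herzog, A., Zejnilagic, A., and Grangeat, C. (2024). Smooth actual EIRP control for EMF compliance with minimum traffic guarantees. arXiv:2404.06624.

Müller, M.A., Angeli, D., and Allgöwer, F. (2014). Transient average constraints in economic model predictive control. *Automatica*, 50(11).

Rosenfelder, M., Köhler, J., and Allgöwer, F. (2020). Stability and performance in transient average constrained economic MPC without terminal constraints. arXiv:1911.03210.

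Shepp, L.A. (1971). First passage time for a particular Gaussian process. *Ann. Math. Statist.*, 42(3).
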